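# A Two-Step Convergence Proof for an Adaptive Trust-Region Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the global convergence theorem of Esmaeili and Kimiaei for their adaptive trust-region method. Suppose that the objective is continuously differentiable with a bounded initial level set, the model matrices are bounded, and the trial steps achieve a fixed fraction of the Cauchy decrease. Then the method stops at a stationary point or its gradients tend to zero. The proof examines only two consecutive iterations. It needs no preliminary liminf result, no summation of step lengths and no second derivatives. We also show that the accompanying claim of quadratic convergence, read with a sign misprint corrected, fails for secant matrices. It holds when the subproblems are solved exactly and the Hessian error is of the order of the distance to the solution.

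**Keywords:** unconstrained optimization, trust-region method, adaptive radius, global convergence.

**AMS Subject Classification:** 90C30; 65K05.

## 1 Introduction

We are concerned with the problem

$$\text{minimize } f(x),\quad x\in\mathbf R^n, \tag{1.1}$$

where $f$ has a continuous gradient $g$. At an iterate $x_k$, write $f_k=f(x_k)$ and $g_k=g(x_k)$. A trust-region method obtains a trial step $d$ by solving, exactly or approximately,

$$\text{minimize } m_k(x_k+d)=f_k+g_k^Td+\tfrac12 d^TB_kd\quad\text{subject to }\|d\|\le\Delta, \tag{1.2}$$

where $B_k$ is symmetric and the norm is Euclidean. The step is judged through the predicted reduction and the ratio

$$p_k(d)=f_k-m_k(x_k+d),\qquad r_k(d)=\frac{f_k-f(x_k+d)}{p_k(d)}. \tag{1.3}$$

Esmaeili and Kimiaei [3] proposed to compute the radius from recent gradient norms. Their main result [3, Theorem 1] states that $\|g_k\|\to0$ unless the method stops at a stationary point.

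The classical route to such a theorem has two stages. Powell [7] proved $\liminf\|g_k\|=0$, and Thomas [10] obtained the full limit; see [1, Section 6.4]. A variant due to Shultz, Schnabel and Byrd [9] follows the iterates until they leave a ball on which the gradient is large; see also [6, Theorem 4.6]. Recently, Rieussec and Bastin [8] gave a short first stage for a broad class of radius rules and Lipschitz gradients, relying on the classical argument for the second stage.

Shorter arguments are known when the radius is reset after every accepted step. Friedlander, Martínez and Santos [4] restart from a radius bounded below by a constant; see Manns [5] for a discussion of resets. Curtis, Lubberts and Robinson [2] restart from a multiple of the current gradient norm. Under their smoothness assumptions, every accepted step then satisfies

$$f_k-f_{k+1}\ge\kappa\|g_k\|^2 \tag{1.4}$$

for a constant $\kappa>0$.

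For the method of [3], these approaches have the following drawbacks.

- The classical argument and its variant can be adapted to it. They must follow an unbounded number of iterations, prove that an exit index exists, and sum the step lengths up to that index.
- The one-step arguments do not apply, because the radius may be reset from *past* gradients alone. Example 1 shows that (1.4) can fail for a convex polynomial and bounded positive definite matrices.
- The analysis in [3] takes six lemmas and two corollaries. It rests on the bound $p_k(d_k)\ge L'\|g_k\|^2$ for the accepted step $d_k$ [3, Lemma 4], which fails in the same example.

Our aim is to prove the theorem by replacing (1.4) with a lower bound on $f_k-f_{k+2}$. Two ingredients are classical: short steps are accepted (compare [1, Theorem 6.4.2] and [8, Theorem 2.2]), and a large gradient persists until the iterates have moved appreciably [9, 10]. We add the observation that the radius rule of [3] ends this argument after one further iteration. The liminf stage, the exit index and the summation all disappear. The proof uses no result of the papers above, and one of the three hypotheses of [3] is not needed.

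Section 2 recalls the algorithm. Section 3 proves global convergence and then treats the local rate. Section 4 contains two counterexamples, which play no part in the proofs, and Section 5 concludes.

## 2 The Algorithm: Motivation and Structure

The method is designed to keep the radius from becoming very small while recent gradients are large. It uses the quantity

$$\hat R_k=\eta_k\max_{0\le j\le m(k)}\|g_{k-j}\|+(1-\eta_k)\|g_k\|\ \ge\ \|g_k\|, \tag{2.1}$$

where $\eta_k\in[0,1]$, $0\le m(k)\le\min\{k,N\}$ and $N$ is a fixed integer. We allow any such weights and memory lengths, including those produced by the removing procedure of [3].

Fix $0<\mu_1\le\mu_2\le\mu_3<1$ and $0<\gamma_1\le\gamma_2<1\le\gamma_3$. Let $\Delta_k^0$ be the first radius tried at iteration $k$. Let $\Delta_k$, $d_k$ and $r_k$ be the radius, step and ratio of the accepted trial. The next iteration starts from

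$$\Delta_{k+1}^0=\begin{cases}\max\{\gamma_2\hat R_k,\Delta_k\},& \mu_1\le r_k<\mu_2,\\ \hat R_k,& \mu_2\le r_k<\mu_3,\\ \max\{\gamma_3\hat R_k,\Delta_k\},& r_k\ge\mu_3.\end{cases} \tag{2.2}$$

**Algorithm 1 (ATRN of [3]).** Choose $x_0$, $B_0$ and $\Delta_0^0>0$. For $k=0,1,\dots$:

1. If $g_k=0$, stop. Otherwise set $\Delta\leftarrow\Delta_k^0$.
2. *Inner loop.* Compute a trial step $d$ for (1.2). If $r_k(d)<\mu_1$, set $\Delta\leftarrow\gamma_1\Delta$ and repeat this step.
3. Set $\Delta_k=\Delta$, $d_k=d$, $r_k=r_k(d)$ and $x_{k+1}=x_k+d_k$.
4. Compute $\Delta_{k+1}^0$ from (2.2). Choose a symmetric $B_{k+1}$, for instance by a quasi-Newton formula.

We omit the stopping tolerance and the iteration limit, which only truncate the sequence. The one property of (2.1) and (2.2) needed for global convergence is

$$\Delta_{k+1}^0\ge\gamma_2\min\{\|g_k\|,\|g_{k+1}\|\}. \tag{2.3}$$

It holds because every branch of (2.2) is at least $\gamma_2\hat R_k$.

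## 3 Theoretical Analysis

We keep the numbering of the hypotheses in [3].

**(H1)** $f$ is continuously differentiable and $L(x_0)=\{x\mid f(x)\le f_0\}$ is bounded.

**(H2)** $g$ is continuously differentiable and $\{x\mid\|g(x)\|\le\|g_0\|\}$ is bounded.

**(H3)** There is $M>0$ such that $\|B_k\|\le M$ for all $k$.

Theorem 1 will not use (H2). When (H2) holds, we write $G=\nabla^2f$ and $G_k=G(x_k)$.

*Remark 1.* As in [3, Remark 2], we assume throughout that, for a fixed $\beta\in(0,1)$, every trial step satisfies

$$\|d\|\le\Delta,\qquad p_k(d)\ge\beta\|g_k\|\min\{\Delta,\|g_k\|/\|B_k\|\}, \tag{3.1}$$

where the quotient is $+\infty$ if $B_k=0$. An exact solution of (1.2) satisfies this with $\beta=1/2$, by comparison with the step of length $\min\{\Delta,\|g_k\|/\|B_k\|\}$ along $-g_k$.

Accepted steps decrease $f$, so under (H1) the iterates stay in the compact set $L(x_0)$. Let $\epsilon>0$. Since $g$ is uniformly continuous on bounded sets, we can fix $\delta\in(0,\gamma_2\epsilon]$ such that

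$$\|g(x+d)-g(x)\|+M\delta\le(1-\mu_1)\beta\epsilon\qquad\text{for all }x\in L(x_0),\ \|d\|\le\delta. \tag{3.2}$$

**Lemma 1.** *Suppose that (H1) and (H3) hold and $\|g_k\|\ge\epsilon$. Then the inner loop of iteration $k$ is finite, and*

$$\Delta_k\ge\min\{\Delta_k^0,\gamma_1\delta\},\qquad f_k-f_{k+1}\ge\mu_1\beta\epsilon\min\{\Delta_k,\delta\}. \tag{3.3}$$

*Proof.* By (3.2) we have $\delta\le\epsilon/M$, so (3.1) gives $p_k(d)\ge\beta\epsilon\min\{\Delta,\delta\}$ for every trial step. If $\|d\|\le\delta$, the mean value theorem and (3.2) give, for some $t\in(0,1)$,

$$\begin{aligned}f(x_k+d)-m_k(x_k+d)&=\big(g(x_k+td)-g_k\big)^Td-\tfrac12d^TB_kd\\&\le(1-\mu_1)\beta\epsilon\|d\|\le(1-\mu_1)p_k(d),\end{aligned}$$

that is, $r_k(d)\ge\mu_1$. Hence only radii larger than $\delta$ are ever reduced. This proves finiteness and the first bound. The second follows from $f_k-f_{k+1}\ge\mu_1p_k(d_k)$. □

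**Theorem 1.** *Suppose that (H1) and (H3) hold. Then Algorithm 1, with trial steps satisfying (3.1), either stops at a stationary point or produces an infinite sequence with*

$$\lim_{k\to\infty}\|g_k\|=0.$$

*Proof.* Every inner loop is finite, by Lemma 1 with $\epsilon=\|g_k\|$. Suppose that the algorithm does not stop. Fix $\epsilon>0$, with $\delta$ as in (3.2). We claim that

$$\|g_k\|\ge2\epsilon\quad\Longrightarrow\quad f_k-f_{k+2}\ge\mu_1\beta\gamma_1\epsilon\delta. \tag{3.4}$$

If $\Delta_k\ge\delta$, iteration $k$ gives this decrease by (3.3). If $\Delta_k<\delta$, then $\|g_{k+1}\|\ge\epsilon$ by (3.2), so $\Delta_{k+1}^0\ge\gamma_2\epsilon\ge\delta$ by (2.3). Now (3.3) shows that $\Delta_{k+1}\ge\gamma_1\delta$ and that iteration $k+1$ gives the decrease. Neither iteration increases $f$, so (3.4) follows.

The sequence $\{f_k\}$ is decreasing and bounded below, so $f_k-f_{k+2}\to0$. By (3.4), $\|g_k\|<2\epsilon$ for all large $k$. □

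This completes the proof of the main theorem. The rest of the paper is supplementary.

*Remark 2.* The same proof covers two variants. The pseudocode of [3] computes $\hat R_{k+1}$ just before updating the radius, and (2.3) remains true if $\hat R_{k+1}$ replaces $\hat R_k$ in (2.2). The experiments of [3] use $\Delta\leftarrow\gamma_1\|d\|$ after a rejection, and Lemma 1 remains true because its proof shows that rejected steps have $\|d\|>\delta$.

With second derivatives, (3.4) yields a valid substitute for (1.4).

**Corollary 1.** *Suppose that (H1)–(H3) hold and Algorithm 1 does not stop. Then there is $\kappa>0$ such that $f_k-f_{k+2}\ge\kappa\|g_k\|^2$ for all $k$. In particular, $\sum_k\|g_k\|^2\le2(f_0-\min f)/\kappa$.*

*Proof.* Let $\Gamma=\max_{L(x_0)}\|g\|$, and let $K$ bound $\|G\|$ within distance $\Gamma$ of $L(x_0)$. Put $c=\min\{\gamma_2,(1-\mu_1)\beta/(K+M)\}$. For $\epsilon\le\Gamma$, the choice $\delta=c\epsilon$ satisfies (3.2). Taking $\epsilon=\|g_k\|/2$ in (3.4) gives the first claim with $\kappa=\mu_1\beta\gamma_1c/4$. Summation gives the second. □

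We turn to the local rate. Theorem 2 of [3] asserts quadratic convergence to a minimizer $x_*$ under two further hypotheses.

**(H4)** For some $c_0>0$, $\|g(x)-g(y)-G(y)(x-y)\|\le c_0\|x-y\|^2$ for all $x,y$ near $x_*$.

**(H5)** For some $c_1\ge1/\gamma_2$, $\|g(x)\|\ge c_1\|x-x_*\|$ for all $x$ near $x_*$.

In [3], (H4) is printed with $+G(y)(x-y)$. That would force $G(x_*)=0$ and contradict (H5), so we have corrected the sign. Example 2 shows that (H1)–(H5) then do not imply a quadratic rate. The following version adds a condition on $B_k$. Its proof is the standard one; compare [6, Section 4.4].

**Theorem 2.** *Suppose that (H1)–(H5) hold and that the iterates converge to the minimizer $x_*$. Assume also that (1.2) is solved exactly and that $\|B_k-G_k\|=O(\|x_k-x_*\|)$. Then the first trial step is accepted for all large $k$, and $\|x_{k+1}-x_*\|=O(\|x_k-x_*\|^2)$.*

*Proof.* The matrix $G(x_*)$ is positive semidefinite, and it is nonsingular by (H5). Since $B_k\to G(x_*)$, there is $\lambda>0$ with $B_k\succeq\lambda I$ for large $k$.

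A solution $d$ of (1.2) satisfies $(g_k+B_kd)^Td\le0$, because $t=1$ minimizes $m_k(x_k+td)$ on $[0,1]$. Hence $\|d\|\le\|g_k\|/\lambda\to0$ and $p_k(d)\ge\lambda\|d\|^2/2$. By Taylor's theorem, for some $\xi$ between $x_k$ and $x_k+d$,

$$|r_k(d)-1|\le\|G(\xi)-B_k\|/\lambda\to0,$$

uniformly in $\Delta$. Thus, for large $k$, the first trial is accepted with $r_k\ge\mu_3$, and by (2.2) the radii no longer decrease.

The step $-B_k^{-1}g_k$ tends to zero, so it is eventually feasible and equals $d_k$. With $e_k=x_k-x_*$, the assumption on $B_k$ and (H4) give

$$\lambda\|e_{k+1}\|\le\|B_ke_k-g_k\|\le\|(B_k-G_k)e_k\|+\|G_ke_k-g_k\|=O(\|e_k\|^2).\qquad\square$$

## 4 Two Counterexamples

Both examples use rule (2.2), exact solutions of (1.2), and $\Delta_0^0=\|g_0\|$. We take $\mu_2=0.2$, $\mu_3=0.8$ and $\gamma_2=0.5$, as in the experiments of [3].

**Example 1: (H1)–(H3) do not give a one-step bound.** Let $f(u,v)=u^4/4+v^2/2$ and $x_0=(1,0)$, so that (H1) and (H2) hold. All iterates will have $0<u\le1$, and $B_k$ will be one of

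$$G=\begin{pmatrix}3u^2&0\\0&1\end{pmatrix},\qquad A=\begin{pmatrix}3u^2&u\\u&1\end{pmatrix}.$$

Both are positive definite with norm at most $4$, so (H3) holds. We choose these matrices directly, without a quasi-Newton formula; the proof of [3, Lemma 4] uses only their boundedness.

With $B_k=G$, the step is $(a,b)=-\big(u^3/(3u^2+\nu),\,v/(1+\nu)\big)$ for a multiplier $\nu\ge0$. Thus $-u/3\le a<0$, and at the trial point $f-m_k=ua^3+a^4/4\le0$. The step is therefore accepted with $r_k\ge1$, and the radius does not decrease.

If we keep choosing $G$, the iterates tend to $0$ by Theorem 1, so eventually every step is the Newton step $(-u/3,-v)$. From then on $v=0$, and each step multiplies $u$ by $2/3$. We can therefore reach an index $k$ with

$$x_k=(u,0),\qquad\Delta_k^0\ge u,\qquad\hat R_k\le Cu^3,\qquad C=(3/2)^{3N},$$

and with $u$ as small as we wish.

At this index choose $B_k=A$. The unconstrained minimizer of the model is the step $(-u/2,u^2/2)$, which is feasible. Its predicted and actual reductions are $u^4/4$ and $7u^4/64$, so $r_k=7/16\in[\mu_2,\mu_3)$. Hence $\Delta_{k+1}\le\hat R_k\le Cu^3$, whereas $\|g_{k+1}\|\ge u^2/2$.

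Now return to the choice $G$. Convexity of $f$ and $m_{k+1}$ gives

$$\max\{f_{k+1}-f_{k+2},\ p_{k+1}(d_{k+1})\}\le\|g_{k+1}\|\Delta_{k+1}\le2Cu\|g_{k+1}\|^2.$$

Repeating this construction with $u\to0$ produces a single run in which neither (1.4) nor the bound of [3, Lemma 4] holds with any positive constant.

**Example 2: (H1)–(H5) do not give a quadratic rate.** Let $n=1$ and $f(x)=x^2+e^x-x$. Then $g(x)=2x+e^x-1$ and $x_*=0$, and (H1), (H2), (H4) and (H5) hold with $c_1=2$. Take $x_0=1$, $B_0=g'(1)$ and

$$B_{k+1}=\frac{g_{k+1}-g_k}{x_{k+1}-x_k}.$$

In one dimension, BFGS and every other update satisfying the secant equation reduce to this formula.

We show by induction that $0<x_k\le1$, $g'(x_k)\le B_k\le g'(1)$ and $\Delta_k^0\ge g_0$. These hold for $k=0$. Given them, the step $d=-g_k/B_k$ is feasible. Since $g'$ is strictly increasing, $0<g_k<x_kB_k$, so $0<x_k+d<x_k$. Moreover, $f''\le B_k$ on $[x_k+d,x_k]$, so the step is accepted with $r_k\ge1$ and the radius does not decrease. The mean value theorem gives the bounds on $B_{k+1}$.

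Thus (H3) holds, and $x_k\to0$ by Theorem 1. In terms of the second divided difference of $g$, the iteration for $k\ge1$ reads

$$x_{k+1}=a_kx_kx_{k-1},\qquad a_k=\frac{g[0,x_k,x_{k-1}]}{B_k}\to\frac{g''(0)}{2g'(0)}=\frac16.$$

Consequently $x_{k+1}/x_k^2=a_k/(a_{k-1}x_{k-2})\to\infty$, and the convergence is not quadratic.

## 5 Concluding Remarks

Under (H1), (H3) and the sufficient reduction condition, global convergence of the method of Esmaeili and Kimiaei follows from one alternative. At a point with a large gradient, either the accepted radius is large, or the gradient barely changes and the next accepted radius is large. In both cases $f$ falls by a fixed amount within two iterations. The weights and the memory enter only through (2.3), so the proof applies to any radius update with that property. The quadratic rate is a separate matter and needs an assumption on the model matrices beyond boundedness.
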